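\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\Rat}{\mathrm{Rat}}
\allowdisplaybreaks

\title{Function Privatization beyond Linear Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Shu and Yi showed that a function from an $m$-dimensional linear space can be released under geo-privacy (GP) in the $L^2$ metric with error $m/\eps$. We ask how far this extends to nonlinear families, such as curves whose breakpoints are not known in advance. Under pure or concentrated GP, the worst-case error is already infinite for continuous curves with two linear pieces of unrestricted slope.

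Under approximate GP, with $0<\delta\le 1/2$ and range $\Lambda=1/\eps$, we show that every family of pseudo-dimension $m$ can be released with error $O(\sqrt m\ln(1/\delta)/\eps)$. No bound on amplitude or smoothness is needed, though we make no claim about running time. We prove a matching lower bound for piecewise linear curves, Gaussian mixtures and rational functions, and we give matching bounds for every other finite $\Lambda$ as well. For curves with $k\ge4$ pieces and a sufficiently large speed limit, we determine the optimal error under all three privacy notions up to constant factors.
\end{abstract}

\section{Introduction}
Consider a user whose data is a function $q$, say a trajectory, and who wants to give an untrusted analyst a private version of it. Often $q$ has a short description: it consists of a few straight segments, or a few bumps. Can the privacy noise be made to depend only on the length of that description?

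Liang, Shu and Yi \cite{LSY26} gave a positive answer when the description is linear. They work with geo-privacy (GP), under which two functions must be harder to tell apart the closer they are in $L^2$. If $q$ lies in a known $m$-dimensional linear space, they obtain expected error $m/\eps$ under $\eps$-GP, and at most $\sqrt{m/(2\rho)}$ under its concentrated variant, $\rho$-CGP. These bounds do not depend on the size of $q$ or on the shape of the basis functions.

Many descriptions are not linear. The times at which a vehicle turns, or the positions and widths of the peaks in a signal, are themselves private. One could restrict such parameters to a grid, and the curve algorithm of \cite{LSY26} does choose its breakpoints from a dyadic grid. However, a steeper curve needs a finer grid, so the error then grows with the input. This leads to the question we study: for which families of functions, and under which notion of privacy, is there an error bound that depends on the dimension alone?

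\subsection{Our Contributions}
The answer involves approximate GP, or $(\eps,\delta,\Lambda)$-GP. This notion allows an additive slack $\delta$ and constrains only inputs within distance $\Lambda$ of each other. Throughout, $\eps>0$ and $0\le\delta\le1/2$. The three parameters combine into one length,
\begin{equation}\label{eq:tau}
\tau=\tau(\eps,\delta,\Lambda):=\frac1\eps\ln\Bigl(1+\frac{e^{\eps\Lambda}-1}{\delta}\Bigr),
\qquad \tau:=\infty\ \text{ if $\delta=0$ or $\Lambda=\infty$}.
\end{equation}
For $\Lambda=1/\eps$ we have $\tau=\Theta(\ln(1/\delta)/\eps)$.

We begin with lower bounds (Section~\ref{sec:lower}). Let $k\ge2$. For continuous curves with $k$ linear pieces, for mixtures of $k$ Gaussians, and for rational functions of degree $k$, every mechanism has worst-case error $\Omega(\tau\sqrt k)$. Under $\eps$-GP and $\rho$-CGP the error is infinite.

Our main result (Section~\ref{sec:upper}) is that no family of comparable dimension is harder than these. If $\tau<\infty$, then for \emph{every} family $F\subseteq L^2$ of pseudo-dimension at most $m$ there is an $(\eps,\delta,\Lambda)$-GP mechanism $M$ with
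\[
\E\|M(q)-q\|=O\bigl(\dist(q,F)+\tau\sqrt m\bigr)\qquad\text{for all }q\in L^2 .
\]
The pseudo-dimension is the VC dimension of the subgraphs, and it equals the usual dimension for a linear space. The three families above have pseudo-dimension $O(k)$, so their optimal error is $\Theta(\tau\sqrt k)$. The upper bound also covers ReLU networks with unbounded weights, and $m$ can be chosen privately among nested families. These are statements about error; we do not bound the running time.

Finally (Section~\ref{sec:speed}), we consider curves on $[0,1]$ with $k\ge4$ linear pieces and slopes at most $v$ in absolute value. When $\eps v$ is at least $k^3$ and at least a large constant, the optimal error is
\[
\Theta\Bigl(\min\Bigl\{\frac{k\ln(\eps v)}{\eps},\ \sqrt{\frac{k\tau\ln(\eps v)}{\eps}},\ \tau\sqrt k\Bigr\}\Bigr).
\]
We give the corresponding bound for CGP too. In comparison, the curve algorithm of \cite{LSY26} with the linear basis has error $\Omega((\eps v)^{2/5}/\eps)$ on a curve with two pieces.

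\subsection{Related Work}
Our starting point is \cite{LSY26}, which builds on metric privacy \cite{CABP13} and its approximate and concentrated forms \cite{LY23}. That paper recalls the definition of approximate GP, but its mechanisms are pure or concentrated, and it proves no lower bounds on the error.

Boedihardjo, Strohmer and Vershynin \cite{BSV24} characterize the optimal error of pure metric privacy on connected spaces through the packing numbers of balls. Our lower bounds for pure GP and CGP are applications of this packing method \cite{HT10,BS16}. The dependence on $\delta$ comes from combining it with group privacy, a standard device (see, e.g., \cite{SU16}), on blocks of a suitable size. Packing numbers cannot give our upper bound, since they are infinite for our families.

Approximate privacy is known to remove the dependence on the domain size for histograms and point functions \cite{KKMN09,BNS13}. Those mechanisms keep the large entries of a given list of coordinates. A general family has no such list, and the main task in our proof is to construct one. We know of no earlier finite bound for general families of bounded pseudo-dimension.

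Our setting is also close to learning with private labels, since the domain is public and only the function values are secret. On $N$ public points, the exponential mechanism labels a class of VC dimension $m$ with $O(m\ln N/\eps)$ mistakes, which is the approach of \cite{BNS13}. Bassily, Thakkar and Thakurta \cite{BTT18} privately label a public sample and then learn from it, using $\tilde O((m/\alpha)^{3/2})$ examples for error $\alpha$ in the realizable case. We borrow that outline. We also use the idea, found in Block et al.\ \cite{BBDSW24}, of stabilizing a minimizer by penalizing its values on public points. Sampling points under the graph of a function goes back to Pollard \cite{Pol84}, and repeatedly shrinking a ball around the input is familiar from private mean estimation \cite{BDKU20}. The step that we believe is new is Lemma~\ref{lm:lip} together with Lemma~\ref{lm:halve}: a penalized \emph{mixture} of members of $F$ labels the sample both stably and accurately, even when $F$ is nonconvex and unbounded.

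\section{Preliminaries}
\subsection{Geo-Privacy}
\begin{definition}[\cite{LY23,LSY26}]
A mechanism $M$ on a metric space is $(\eps,\delta,\Lambda)$-GP if, for all inputs $q,q'$ at distance $d\le\Lambda$ and all measurable $E$,
\[
\Pr[M(q)\in E]\le e^{\eps d}\Pr[M(q')\in E]+\delta .
\]
It is $\eps$-GP if it is $(\eps,0,\infty)$-GP. It is $\rho$-CGP if $D_\alpha(M(q)\|M(q'))\le\alpha\rho d^2$ for all $\alpha>1$ and all $q,q'$ at any distance $d$, where $D_\alpha$ is the R\'enyi divergence.
\end{definition}

Under adaptive composition the parameters $\eps$ and $\delta$ add up, as do bounds on $D_\alpha$ \cite{DR14,BS16}. When $\tau<\infty$, we will use the inequalities
\begin{equation}\label{eq:taufacts}
\Lambda\le\tau,\qquad
\delta=\frac{e^{\eps\Lambda}-1}{e^{\eps\tau}-1}\ge\frac{\Lambda}{\tau}e^{-\eps\tau},\qquad
\tau(\eps/2,\delta/2,\Lambda)\le2\tau .
\end{equation}
They follow from $\delta\le1$, from $z\le e^z-1\le ze^z$, and from $2(e^{z/2}-1)\le e^z-1$, respectively. The next two lemmas are standard tools restated in terms of $\tau$. Their proofs are in Appendix~\ref{app}.

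\begin{lemma}[Truncated Laplace mechanism \cite{GDGK18}]\label{lm:tlap}
Let $\tau<\infty$ and let $G$ be real-valued and $1$-Lipschitz. There is an $(\eps,\delta,\Lambda)$-GP mechanism whose output always lies in $[G(q),G(q)+2\tau]$.
\end{lemma}

\begin{lemma}\label{lm:convert}
Let $\tau<\infty$ and $0<d\le\Lambda$. If $D_\alpha(\mathcal P\|\mathcal Q)\le\alpha(1+\eps\tau)d^2/(8\tau^2)$ for all $\alpha>1$, then $\mathcal P(E)\le e^{\eps d}\mathcal Q(E)+\delta/2$ for all measurable $E$. In particular, every $\frac{\eps}{8\tau}$-CGP mechanism is $(\eps,\delta,\Lambda)$-GP.
\end{lemma}

\subsection{The Problem of Privatizing a Family}
Let $I$ be a Borel subset of a Euclidean space, with a public $\sigma$-finite Borel measure $\nu$. Both privacy and error are measured in the norm $\|\cdot\|$ of $L^2=L^2(I,\nu)$. A \emph{family} $F$ is a nonempty set of square-integrable Borel functions $I\to\R$, and $\dist(q,F):=\inf_{f\in F}\|q-f\|$. The optimal error of $F$ is
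\[
\Err(F):=\inf_M\sup_{q\in F}\E\|M(q)-q\|,
\]
where $M:F\to L^2$ ranges over the $(\eps,\delta,\Lambda)$-GP mechanisms. We write $\Err_\rho(F)$ for the same quantity under $\rho$-CGP. Our lower bounds thus assume privacy only on $F$, while the mechanisms we construct are private on all of $L^2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\subsection{On the Pseudo-dimension}\label{sec:pdim}
The pseudo-dimension $\Pdim(F)$ is the VC dimension of the subgraphs $\{(t,y):y<f(t)\}$, $f\in F$. We use three running examples on $[0,1]$ with Lebesgue measure:
\begin{itemize}
\item $\PL_k$, the continuous functions with at most $k$ linear pieces and arbitrary breakpoints;
\item $\GM_k$, the functions $\sum_{i=1}^k a_ie^{-(t-c_i)^2/w_i^2}$ with $a_i,c_i\in\R$ and $w_i>0$;
\item $\Rat_k$, the ratios of two polynomials of degree at most $k$ whose denominator has no zero in $[0,1]$.
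\end{itemize}
Each has pseudo-dimension $O(k)$. Indeed, if $m$ points $(t_i,y_i)$ are shattered, then the $t_i$ are distinct, and the two alternating patterns give $f,f'\in F$ such that $f-f'$ strictly alternates in sign at $m$ points. For $\PL_k$ the difference has at most $2k-1$ pieces, so $m\le2k$. For $\Rat_k$ its numerator has degree at most $2k$, so $m\le2k+1$. For $\GM_k$ we perturb the widths to make them distinct. A nonzero combination of $r$ Gaussians with distinct widths has at most $2(r-1)$ zeros \cite{KMV10}, so $m\le4k-1$.

The notion is not limited to one variable. ReLU networks with a fixed architecture of $W$ parameters and $D$ layers have pseudo-dimension $O(WD\ln W)$ \cite{BHLM19}. A function with values in $\R^r$ is a real function on $I\times[r]$, and the pseudo-dimension of a family of these is at most the sum of those of its coordinates.

\section{Lower Bounds}\label{sec:lower}
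\subsection{Curves with one breakpoint}
The obstacle is already visible in $\PL_2$. Let $\phi_w$ be the function $(w-t)_+$ scaled to have norm one. As $w\downarrow0$ its support shrinks to a point, so $\phi_w$ converges weakly to zero. Hence infinitely many of these functions are at distance at least $1$ from each other.

Suppose an $\eps$-GP mechanism had expected error at most $r$ on $\PL_2$, where $r>0$. On input $5r\phi_w$ it lands within $2r$ of its input with probability at least $1/2$. On input $0$ it then lands in each of infinitely many disjoint balls with probability at least $e^{-5\eps r}/2$, which is impossible. So one linear piece can be released with error $2/\eps$ \cite{LSY26}, while two pieces admit no finite bound.

\subsection{Multi-term functions}
To obtain the dependence on $k$ and $\delta$, we hide $k$ independent choices in the input.

\begin{definition}
A family $F$ \emph{contains a $(k,N,a)$-array} if there are functions $\phi_{ij}$ and an orthonormal system $e_{ij}$, for $i\in[k]$ and $j\in[N]$, such that $\|\phi_{ij}-e_{ij}\|\le1/(100\sqrt k)$ and
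\[
\sum_{i=1}^k a_i\phi_{i,\omega_i}\in F\qquad\text{for all }\omega\in[N]^k\text{ and }a_1,\dots,a_k\in[0,a].
\]
\end{definition}

\begin{lemma}\label{lm:array}
Suppose $F$ contains a $(k,N,a)$-array with $N\ge2^{16}$, and let $\ell=\ln N$.
\begin{enumerate}
\item If $a\le\frac1{16}\min\{\tau,\sqrt{\tau\ell/\eps},\sqrt k\,\ell/\eps\}$, then $\Err(F)\ge a\sqrt k/30$.
\item If $a\le\frac14\sqrt{\ell/\rho}$, then $\Err_\rho(F)\ge a\sqrt k/30$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\omega$ uniformly from $[N]^k$ and run the mechanism on $q_\omega=a\sum_i\phi_{i,\omega_i}$. From an output $y$, form the guesses $\hat\omega_i=\arg\max_j\langle y,e_{ij}\rangle$, with ties broken by index. We show that in a block $B\subseteq[k]$ of a suitable size $b$, the event $E_\omega$ that at least half of the guesses are correct has probability at most $3/4$.

Let $q_\omega^B$ be $q_\omega$ with the terms in $B$ removed. The segment from $q_\omega^B$ to $q_\omega$ lies in $F$ and has length at most $D:=2a\sqrt b$. The output on $q_\omega^B$ is independent of $(\omega_i)_{i\in B}$.

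\emph{Part 1.} Take $b=\min\{k,\lceil\eps\tau/\ell\rceil\}$. Then
\[
D\le\tau/4\qquad\text{and}\qquad\eps D\le b\ell/8 .
\]
To check this, use $a\le\tau/16$ when $\eps\tau/\ell\le1$, use $a\le\sqrt{\tau\ell/\eps}/16$ when $1<\eps\tau/\ell\le k$, and use $a\le\sqrt k\ell/(16\eps)$ otherwise. We claim that for each $\omega$,
\begin{equation}\label{eq:group}
\Pr[M(q_\omega)\in E_\omega]\le e^{\eps D}\Pr[M(q_\omega^B)\in E_\omega]+\tfrac12 .
\end{equation}
If $D\le\Lambda$, this follows from the definition. Otherwise, cut the segment into $s=\lceil D/\Lambda\rceil$ equal steps and apply the definition to each. The additive terms vanish if $\delta=0$. If $\delta>0$, then $s\Lambda\le2D\le\tau/2$, so by convexity they sum to at most
\[
\delta\sum_{i=0}^{s-1}e^{i\eps\Lambda}=\frac{e^{s\eps\Lambda}-1}{e^{\eps\tau}-1}\le\frac12 .
\]
Now average \eqref{eq:group} over $\omega$. By independence, the probability on the right averages to at most $2^bN^{-b/2}\le N^{-b/4}$. So the left side averages to at most $N^{-b/8}+1/2\le3/4$.

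\emph{Part 2.} Take $b=1$. The divergence of order $2$ is at most $2\rho D^2\le\ell/2$. By Cauchy--Schwarz, $\Pr[M(q_\omega)\in E_\omega]^2\le\sqrt N\Pr[M(q_\omega^B)\in E_\omega]$. The last probability averages to $1/N$, so $\Pr[M(q_\omega)\in E_\omega]$ averages to at most $N^{-1/4}\le3/4$.

\emph{From guesses to error.} In both parts, a block contains at least $b/8$ wrong guesses in expectation. There are $\lfloor k/b\rfloor\ge k/(2b)$ disjoint blocks, so the total number $W$ of wrong guesses has $\E W\ge k/16$. Let $\bar q_\omega=a\sum_ie_{i,\omega_i}$. If guess $i$ is wrong, the coordinates along $e_{i,\omega_i}$ and $e_{i,\hat\omega_i}$ contribute at least $a^2/2$ to $\|y-\bar q_\omega\|^2$. Hence $\|y-\bar q_\omega\|\ge a\sqrt{W/2}\ge aW/\sqrt{2k}$. Since $\|q_\omega-\bar q_\omega\|\le a\sqrt k/100$, the expected error is at least
\[
\Bigl(\frac1{16\sqrt2}-\frac1{100}\Bigr)a\sqrt k\ge\frac{a\sqrt k}{30}.\qedhere
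\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\phi_1,\phi_2,\dots$ have norm one and converge weakly to zero. Suppose $F$ contains all nonnegative combinations of $k$ of them. Then $\Err(F)\ge\tau\sqrt k/480$ for all $\eps>0$, $0\le\delta\le1/2$ and $0<\Lambda\le\infty$. Moreover, $\Err_\rho(F)=\infty$ for all $\rho>0$.
\end{theorem}
\begin{proof}
For any $N$, choose $kN$ of the functions one at a time, each with a very small projection onto the span of the earlier ones. Gram--Schmidt orthonormalization then moves each by at most $1/(100\sqrt k)$. So $F$ contains a $(k,N,a)$-array for every $N$ and $a$. Apply Lemma~\ref{lm:array} with the largest permitted $a$, and let $N\to\infty$.
\end{proof}

The theorem applies to $\PL_{k+1}$, $\GM_k$ and $\Rat_k$, using the normalized versions of $(w-t)_+$, $e^{-t^2/w^2}$ and $1/(t+w)$, respectively. In each case the $L^2$ mass concentrates at $0$ as $w\downarrow0$, which gives weak convergence to zero.

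\section{Privatization of Nonlinear Families}\label{sec:upper}
In this section $\tau<\infty$, and $\Pdim(F)\le m$ with $m\ge1$. Since $L^2$ is separable, we may replace $F$ by a countable dense subfamily with a fixed enumeration. This leaves $\dist(q,F)$ unchanged and does not increase the pseudo-dimension. We set $\theta:=2^{-14}$ and do not optimize constants.

The mechanism maintains a public estimate $h\in F$ and halves its error in each round. A round draws public random points in $I\times\R$, privately reports which of them appear to lie between the graphs of $h$ and $q$, and fits a member of $F$ to the reported points.

\subsection{From functions to sets}
Fix $h\in F$. For $f\in F$, let $U_f$ be the region between the two graphs, and define a measure $\mu$ on $I\times\R$:
\[
U_f:=\bigl\{(t,y):\min(f(t),h(t))\le y<\max(f(t),h(t))\bigr\},\qquad
d\mu:=2|y-h(t)|\,dy\,d\nu(t).
\]
The set $U_f$ is the symmetric difference of the subgraph of $f$ and a fixed set. So $\{U_f:f\in F\}$ has VC dimension at most $m$.

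\begin{lemma}\label{lm:sets}
For all $f,g\in F$,
\[
\mu(U_f)=\|f-h\|^2,\qquad
\mu(U_g\setminus U_f)\le2\|g-h\|\,\|f-g\|,\qquad
\|f-g\|^2\le2\mu(U_f\triangle U_g).
\]
\end{lemma}
\begin{proof}
The first claim follows by integrating over $y$. The section of $U_f\triangle U_g$ at $t$ is the interval between $f(t)$ and $g(t)$. On $U_g$ the density of $\mu$ is at most $2|g(t)-h(t)|$, so Cauchy--Schwarz gives the second claim. The integral of $2|y-h(t)|$ over an interval of length $z$ is at least $z^2/2$, which gives the third.
\end{proof}

Given a radius $R$ and a size $n$, let $P$ be a Poisson process with intensity $(n/R^2)\mu$. The set $P$ is countable and typically infinite, but almost surely every $P\cap U_f$ is finite. Let $\psi(f)\in\ell_2(P)$ be the indicator vector of $P\cap U_f$. We write $\|\cdot\|_2$ for the norm of $\ell_2(P)$.

\subsection{Labeling the sample stably}
It is tempting to find the $f\in F$ nearest to $q$ and privatize $\psi(f)$. This fails because a tiny change in $q$ can change the nearest $f$, and with it many coordinates of $\psi(f)$. We use a mixture instead. For a finitely supported distribution $p$ on $F$, put $u_p=\E_{f\sim p}f$ and $x_p=\E_{f\sim p}\psi(f)$, and define
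\begin{equation}\label{eq:obj}
\Phi_q(p):=\E_{f\sim p}\|f-q\|^2+\|u_p-q\|^2+\kappa\|x_p\|_2^2,\qquad\kappa:=\frac{\theta^2R^2}{n}.
\end{equation}
The first term keeps the individual members of the mixture near $q$, so that we can use the VC dimension of $F$ itself. The other two terms provide stability.

\begin{lemma}\label{lm:lip}
Along every minimizing sequence for $\Phi_q$, the vectors $x_p$ converge in $\ell_2(P)$ to the same limit $x(q)$, whose coordinates lie in $[0,1]$. For all $q,q'\in L^2$,
\[
\|x(q)-x(q')\|_2\le\frac{2\sqrt n}{\theta R}\,\|q-q'\| .
\]
\end{lemma}
\begin{proof}
Let $\Phi_q^*=\inf_p\Phi_q(p)$ and $\Delta(p,p')=\|u_p-u_{p'}\|^2+\kappa\|x_p-x_{p'}\|_2^2$. The first term of \eqref{eq:obj} is linear in $p$. So the parallelogram law gives $\Phi_q(\frac{p+p'}2)=\frac12\Phi_q(p)+\frac12\Phi_q(p')-\frac14\Delta(p,p')$, and therefore
\begin{equation}\label{eq:sc}
\Delta(p,p')\le2(\Phi_q(p)-\Phi_q^*)+2(\Phi_q(p')-\Phi_q^*).
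\end{equation}
This proves that the limit exists and is unique. Its coordinates lie in $[0,1]$ because those of each $x_p$ do.

Next, let $p$ and $p'$ run along minimizing sequences for $q$ and $q'$, respectively. Average \eqref{eq:sc} with its version for $q'$. Since $\Phi_q(p)-\Phi_{q'}(p)$ equals $-4\langle u_p,q-q'\rangle$ plus a term independent of $p$, we get
\begin{align*}
\Delta(p,p')&\le\Phi_q(p')-\Phi_q(p)+\Phi_{q'}(p)-\Phi_{q'}(p')+o(1)\\
&=4\langle u_p-u_{p'},q-q'\rangle+o(1)\\
&\le\|u_p-u_{p'}\|^2+4\|q-q'\|^2+o(1).
\end{align*}
In the limit, $\kappa\|x(q)-x(q')\|_2^2\le4\|q-q'\|^2$.
\end{proof}

One minimizing sequence consists of the optimal distributions on the first $1,2,\dots$ members of $F$. This shows that $x(q)$ depends measurably on $q$ and $P$.

\subsection{Halving the error}
Algorithm~\ref{alg:halve} describes one round. Thresholding $x(q)$ after adding Gaussian noise would report infinitely many false points. The coins $B_i$ prevent this: since $x(q)\in\ell_2(P)$, only finitely many of them equal $1$.

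\begin{algorithm}[h]
\caption{Halve}\label{alg:halve}
\textbf{Input}: $q\in L^2$; public $h\in F$ and $R,n,\sigma>0$\\
\textbf{Output}: a new estimate in $F$, within distance $R$ of $h$
\begin{algorithmic}[1]
\STATE draw a Poisson process $P$ with intensity $(n/R^2)\mu$
\STATE $x\gets x(q)$, as in Lemma~\ref{lm:lip}
\STATE for $i\in P$, draw independently $Z_i\sim\mathcal N(0,\sigma^2)$ and $B_i\sim\mathrm{Bernoulli}(\min\{1,16x_i^2\})$
\STATE $Y\gets\{i\in P: B_i=1\text{ and }x_i+Z_i>1/2\}$
\STATE $\mathcal C\gets\{f\in F:\|f-h\|\le R\text{ and }|Y\setminus U_f|\le500\theta n\}$
\STATE if $\mathcal C=\emptyset$, \textbf{return} $h$
\RETURN the first $\hat f\in\mathcal C$ with $\|\hat f-h\|^2\le\inf_{f\in\mathcal C}\|f-h\|^2+\theta R^2$
\end{algorithmic}
\end{algorithm}

The analysis uses the following Poisson form of the VC inequality, derived in Appendix~\ref{app}.

\begin{lemma}\label{lm:vc}
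There is an absolute constant $C_1\ge1/\theta$ such that the following holds whenever $s\ge m\ge1$ and $n\ge C_1s$. Let $P$ be a Poisson process whose intensity $\eta$ is nonatomic and has total mass at most $n$. Let $\mathcal V$ be a countable class of measurable sets with VC dimension at most $m+1$. Then, with probability at least $1-e^{-3s}$, we have $\bigl||P\cap V|-\eta(V)\bigr|\le\theta n$ for all $V\in\mathcal V$.
\end{lemma}

Since $\mu$ has infinite mass, this lemma cannot be applied to all the sets $U_f$. Indeed, some $U_f$ of small measure may contain very many sample points. We apply it only inside the one set $U_g$ of the target $g$. Outside $U_g$, we rely on the penalty in \eqref{eq:obj} and on the choice of a nearly smallest $U_{\hat f}$ in line 7.

\begin{lemma}\label{lm:halve}
Let $s\ge m$, $n=C_1s$ and $\sigma\le1/20$. Suppose $g\in F$ satisfies $\|g-h\|\le R$ and $\|q-g\|\le\theta^2R$. Then, with probability at least $1-e^{-2s}$, the output of Algorithm~\ref{alg:halve} is within $R/2$ of $g$.
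\end{lemma}
\begin{proof}
Let $S=P\cap U_g$. The intensity of $U_g$ is at most $n$. Apply Lemma~\ref{lm:vc} inside $U_g$, to the class consisting of $U_g$ and the sets $U_g\setminus U_f$. With probability at least $1-e^{-3s}$,
\begin{equation}\label{eq:uc}
|S|\le2n\qquad\text{and}\qquad
\Bigl||S\setminus U_f|-\frac n{R^2}\mu(U_g\setminus U_f)\Bigr|\le\theta n\quad\text{for all }f\in F.
\end{equation}
Fix such a $P$.

\emph{Step 1: $x$ is close to $\psi(g)$.} The point mass at $g$ has objective value at most $2\theta^4R^2+\kappa|S|$. Take a minimizing sequence whose terms $p$ all have value at most this. The first and third terms of \eqref{eq:obj} then give
\[
\E_{f\sim p}\|f-q\|^2\le4\theta^2R^2,\qquad
\|x_p\|_2^2\le|S|+2\theta^2n\le|S|+\theta n .
\]
Hence $\E_{f\sim p}\|f-g\|\le3\theta R$. By \eqref{eq:uc} and Lemma~\ref{lm:sets},
\[
\sum_{i\in S}(1-x_{p,i})=\E_{f\sim p}|S\setminus U_f|\le\theta n+\frac n{R^2}\cdot2R\cdot3\theta R=7\theta n .
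\]
It follows that
\[
\|x_p-\psi(g)\|_2^2=\|x_p\|_2^2-|S|+2\sum_{i\in S}(1-x_{p,i})\le15\theta n .
\]
The limit $x$ satisfies the same bound.

\emph{Step 2: $Y$ is close to $S$.} A point $i\notin S$ enters $Y$ with probability at most $16x_i^2$. A point $i\in S$ with $x_i\ge3/4$ is left out only if $Z_i\le-1/4$, which has probability at most $e^{-1/(32\sigma^2)}\le\theta$. For a point $i\in S$ with $x_i<3/4$, we bound the probability by $1\le16(1-x_i)^2$. Thus
\[
\E|Y\triangle S|\le16\|x-\psi(g)\|_2^2+\theta|S|\le250\theta n .
\]
The points are treated independently. By the Chernoff bound, $|Y\triangle S|\le500\theta n$ except with probability at most $e^{-250\theta n/3}\le e^{-3s}$.

\emph{Step 3: $\hat f$ is close to $g$.} On this event $g\in\mathcal C$, so $\mu(U_{\hat f})\le\mu(U_g)+\theta R^2$. Also $|S\setminus U_{\hat f}|\le|S\setminus Y|+|Y\setminus U_{\hat f}|\le1000\theta n$. By \eqref{eq:uc}, $\mu(U_g\setminus U_{\hat f})\le1001\theta R^2$. Consequently,
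\[
\mu(U_{\hat f}\setminus U_g)=\mu(U_g\setminus U_{\hat f})+\mu(U_{\hat f})-\mu(U_g)\le1002\theta R^2 .
\]
Lemma~\ref{lm:sets} now gives $\|\hat f-g\|^2\le4006\theta R^2\le R^2/4$. The total failure probability is at most $2e^{-3s}\le e^{-2s}$.
\end{proof}

\subsection{Arbitrary functions}
Algorithm~\ref{alg:descend} repeats the round at decreasing radii. The number of rounds will depend on the size of $q$ and has no fixed bound. However, the rounds at large radii have small sensitivity, so their privacy costs form a geometric series.

\begin{algorithm}[h]
\caption{Descend}\label{alg:descend}
\textbf{Input}: $q\in L^2$; public $h_0\in F$ and integer $J\ge0$; $\eps,\delta,\Lambda$ with $\tau<\infty$\\
\textbf{Output}: privatized $\tilde q\in F$
\begin{algorithmic}[1]
\STATE $\sigma\gets1/(20\sqrt{1+\eps\tau})$;\quad $h\gets h_0$
\STATE for all $j\ge0$, let $n_j=2^jC_1m$ and $R_j=2^j\cdot128\,\tau\sqrt{C_1m}/\theta$
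\FOR{$j=J,J-1,\dots,0$}
\STATE $h\gets\mathrm{Halve}(q,h,R_j,n_j,\sigma)$
\ENDFOR
\RETURN $h$
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy.} The input affects a round through the Gaussian test and through the coins. The coins depend on the input only at points that the Gaussian test almost always rejects, so their effect can be charged to $\delta$.

\begin{lemma}\label{lm:priv}
For every $h_0$ and $J$, Algorithm~\ref{alg:descend} is $(\eps,\delta,\Lambda)$-GP on $L^2$.
\end{lemma}
\begin{proof}
Fix $q,q'$ with $0<d=\|q-q'\|\le\Lambda$, and put $L=1+\eps\tau$. In round $j$, given $h$ and $P$, write $x=x(q)$ and $x'=x(q')$. By Lemma~\ref{lm:lip} and $d\le\tau$,
\begin{equation}\label{eq:sens}
\|x-x'\|_2\le\Delta_j:=\frac{2^{-j/2}d}{64\tau}\le\frac1{64}.
\end{equation}
Let $H$ be the hybrid run that, in every round, draws the coins using $x'$ and performs the Gaussian test using $x$.

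First compare the run on $q$ with $H$. Given $h$ and $P$, the points enter $Y$ independently. The probabilities are $a_ic_i^2$ in the former run and $a_i(c_i')^2$ in the latter, where
\[
a_i=\Pr[x_i+Z_i>1/2],\qquad c_i=\min\{1,4x_i\},\qquad c_i'=\min\{1,4x_i'\}.
\]
If $c_i\ne c_i'$, then $\min\{x_i,x_i'\}<1/4$, so $x_i\le3/10$ by \eqref{eq:sens}. In that case $a_i\le e^{-1/(50\sigma^2)}=e^{-8L}\le1/2$.

We use the squared Hellinger distance $\int(\sqrt{d\mathcal P}-\sqrt{d\mathcal Q})^2$. It is subadditive over countable products and is at least the square of the total variation distance. For Bernoulli laws with parameters $r,r'\le1/2$ it is at most $2(\sqrt r-\sqrt{r'})^2$. So the two laws of $Y$ are within total variation distance
\[
\Bigl(2e^{-8L}\sum_i(c_i-c_i')^2\Bigr)^{1/2}\le6e^{-4L}\Delta_j .
\]
Couple the two runs round by round. Since $\sum_j2^{-j/2}\le4$, their outputs are within total variation distance
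\[
\frac{24d}{64\tau}e^{-4L}\le\frac{\Lambda}{2\tau}e^{-\eps\tau}\le\frac\delta2,
\]
where the last step is \eqref{eq:taufacts}.

Now compare $H$ with the run on $q'$. In each round they apply the same randomized map to $x+Z$ and to $x'+Z$, respectively. These two product Gaussian laws have R\'enyi divergence $\alpha\|x-x'\|_2^2/(2\sigma^2)$. By composition, the divergence of the outputs is at most
\[
\frac{\alpha}{2\sigma^2}\sum_j\Delta_j^2\le\frac{400\,\alpha Ld^2}{4096\,\tau^2}\le\frac{\alpha Ld^2}{8\tau^2}.
\]
Writing $M$ for the algorithm, Lemma~\ref{lm:convert} gives
\[
\Pr[M(q)\in E]\le\Pr[H\in E]+\delta/2\le e^{\eps d}\Pr[M(q')\in E]+\delta.\qedhere
\]
\end{proof}

\paragraph{Utility.} Once the radius is comparable to $\dist(q,F)$, a round may stop making progress. This costs only a constant factor, because round $j$ moves the estimate by at most $R_j$.

\begin{lemma}\label{lm:util}
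If $R_J\ge2\|q-h_0\|$, then the output of Algorithm~\ref{alg:descend} satisfies
\[
\bigl(\E\|\tilde q-q\|^2\bigr)^{1/2}=O\bigl(\dist(q,F)+\tau\sqrt m\bigr).
\]
\end{lemma}
\begin{proof}
Choose $g\in F$ with $\|q-g\|\le\min\{\|q-h_0\|,\ \dist(q,F)+\theta^2R_0\}$. Then $\|g-h_0\|\le R_J$. Let $j_0$ be the least $j\ge0$ with $\|q-g\|\le\theta^2R_j$, so that $R_{j_0}=O(\dist(q,F)+R_0)$. We claim that
\begin{equation}\label{eq:tail}
\Pr[\|\tilde q-q\|>2R_j]\le e^{-2^jm}\qquad\text{for all }j\ge j_0 .
\end{equation}
Apply Lemma~\ref{lm:halve} to the rounds $i=J,\dots,j$ in turn, with $s=2^im$. Except with probability $\sum_{i\ge j}e^{-2^{i+1}m}\le e^{-2^jm}$, the estimate after these rounds is within $R_j/2$ of $g$. If $j>J$ there are no such rounds, and $h_0$ is already that close. The remaining rounds move the estimate by at most $\sum_{i<j}R_i<R_j$. Adding $\|q-g\|\le\theta^2R_j$ proves \eqref{eq:tail}. Therefore
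\[
\E\|\tilde q-q\|^2\le4R_{j_0}^2+\sum_{j\ge j_0}4R_{j+1}^2e^{-2^j}=O(R_{j_0}^2),
\]
and $R_0=O(\tau\sqrt m)$.
\end{proof}

It remains to choose $J$ privately.

\begin{theorem}\label{thm:upper}
Let $\eps>0$, $0<\delta\le1/2$ and $0<\Lambda<\infty$. For every family $F$ with $\Pdim(F)\le m$, where $m\ge1$, there is an $(\eps,\delta,\Lambda)$-GP mechanism $M:L^2\to F$ such that, for all $q\in L^2$,
\[
\bigl(\E\|M(q)-q\|^2\bigr)^{1/2}\le C\bigl(\dist(q,F)+\tau\sqrt m\bigr).
\]
Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Fix any $h_0\in F$. Use Lemma~\ref{lm:tlap} with parameters $(\eps/2,\delta/2,\Lambda)$ to release a number $A\ge\|q-h_0\|$. Then run Algorithm~\ref{alg:descend} with the same parameters and with the least $J$ for which $R_J\ge2A$. Privacy follows from Lemma~\ref{lm:priv} and composition. Lemma~\ref{lm:util} applies for every value of $A$, and halving the parameters at most doubles $\tau$, by \eqref{eq:taufacts}.
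\end{proof}

Combining this with Theorem~\ref{thm:lower} and the bounds of Section~\ref{sec:pdim} shows that both factors of $\tau\sqrt m$ are necessary.

\begin{corollary}\label{cor:tight}
Let $k\ge2$, $\eps>0$, $0\le\delta\le1/2$ and $0<\Lambda\le\infty$, and let $F$ be $\PL_k$, $\GM_k$ or $\Rat_k$. Then $\Err(F)=\Theta(\tau\sqrt k)$. In particular, $\Err(F)$ is finite exactly when $\delta>0$ and $\Lambda<\infty$. Also $\Err_\rho(F)=\infty$ for all $\rho>0$.
\end{corollary}

With known breakpoints, the Gaussian mechanism of \cite{LSY26} and Lemma~\ref{lm:convert} give error $O(\sqrt{k\tau/\eps})$. For $\Lambda=1/\eps$, unknown breakpoints therefore cost a further factor of $\Omega(\sqrt{\ln(1/\delta)})$.

\begin{remark}
For families of indicator functions there is a converse for each individual family, once we take the worst measure $\nu$. Suppose the underlying sets shatter $m$ points. Let $\nu$ put mass $a^2$ on each of them, where $a=\min\{\Lambda,1/\eps\}$. Then $F$ is isometric to the cube $\{0,a\}^m$. On a uniformly random vertex, privacy forces each coordinate to be guessed wrongly with probability at least $(1-\delta)/(1+e)\ge1/8$. Rounding the output shows that $W$ wrong guesses cost at least $a\sqrt W/2\ge aW/(2\sqrt m)$, so $\Err(F)\ge a\sqrt m/16$. Thus, for fixed $\delta>0$ and fixed finite $\eps\Lambda$, every set system of VC dimension $m\ge1$ has error $\Theta(\sqrt m/\eps)$ under its worst measure, with constants depending only on $\delta$ and $\eps\Lambda$.
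\end{remark}

\subsection{Choosing the family privately}
As in \cite{LSY26}, one may wish to balance approximation error against noise without knowing the right dimension in advance. This costs only a constant factor.

\begin{corollary}
Let $\tau<\infty$, and let $F_1\subseteq F_2\subseteq\cdots$ be families with $\Pdim(F_m)\le m$. There is an $(\eps,\delta,\Lambda)$-GP mechanism whose expected error on every $q\in L^2$ is $O(G(q))$, where
\[
G(q):=\min_{m\ge1}\bigl(\dist(q,F_m)+\tau\sqrt m\bigr).
\]
\end{corollary}
\begin{proof}
The function $G$ is $1$-Lipschitz and at least $\tau$. With half of $\eps$ and of $\delta$, release $\tilde G\in[G(q),G(q)+4\tau]$ by Lemma~\ref{lm:tlap}. Let $\hat m=\lfloor(\tilde G/\tau)^2\rfloor$. This is at least any $m$ attaining the minimum, so $\dist(q,F_{\hat m})\le G(q)$. Also $\tau\sqrt{\hat m}\le5G(q)$. Apply Theorem~\ref{thm:upper} to $F_{\hat m}$ with the other half of the budget.
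\end{proof}

\section{Curves with a Speed Limit}\label{sec:speed}
The hard curves in Section~\ref{sec:lower} are arbitrarily steep, whereas a trajectory has bounded speed. Let $\PL_{k,v}$ consist of the members of $\PL_k$ with all slopes in $[-v,v]$. The error is now finite under every notion, and we can determine how it grows with $v$.

\begin{theorem}\label{thm:speed}
Let $k\ge4$.
\begin{enumerate}
\item Let $0\le\delta\le1/2$, $0<\Lambda\le\infty$ and $\eps v\ge\max\{k^3,2^{96}\}$. With $\ell=\ln(\eps v)$,
\[
\Err(\PL_{k,v})=\Theta\Bigl(\min\Bigl\{\frac{k\ell}{\eps},\ \sqrt{\frac{k\ell\tau}{\eps}},\ \tau\sqrt k\Bigr\}\Bigr).
\]
In particular, the optimal error under $\eps$-GP is $\Theta(k\ln(\eps v)/\eps)$.
\item If $v\sqrt\rho\ge\max\{k^3,2^{96}\}$, then $\Err_\rho(\PL_{k,v})=\Theta\bigl(\sqrt{k\ln(v\sqrt\rho)/\rho}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=1/\eps$ in part 1 and $r=1/\sqrt\rho$ in part 2, and let $V=v/r$.

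\emph{Lower bounds.} Let $k'=\lfloor(k-1)/3\rfloor\ge k/6$ and $N=\lfloor V^{1/6}\rfloor\ge2^{16}$. Cut $[0,1]$ into $k'N$ equal intervals, and let the $\phi_{ij}=e_{ij}$ be the symmetric tents of norm one on these intervals. A combination of $k'$ tents has at most $3k'+1\le k$ pieces. A tent of slope $v$ on an interval of length $w$ has norm $vw^{3/2}/\sqrt{12}$. So $\PL_{k,v}$ contains a $(k',N,a)$-array whenever $a\le v/(4(kN)^{3/2})$.

Both values of $a$ permitted by Lemma~\ref{lm:array} are at most $r\sqrt k\ln N/4$. This meets the condition above, because $k^2\le V^{2/3}$ and $N^{3/2}\ln N\le N^2\le V^{1/3}$. Since $\ln N=\Theta(\ln V)$, the lemma gives both lower bounds.

\emph{A net.} The mean-zero members of $\PL_{k,v}$ have a $2r$-net $\mathcal F$ with $\ln|\mathcal F|=O(k\ln V)$. To construct it, cut $[0,1]$ into $\lceil V\rceil$ equal cells. Interpolate a given curve linearly at $0$, at $1$, and at the ends of the cells containing its breakpoints. Then round the at most $2k$ interpolated values, which lie in $[-v,v]$, to multiples of $r$. Each step changes the curve by at most $r$ at every point, and there are $V^{O(k)}$ possible results. Finally subtract the mean of each result, which does not increase its distance to any mean-zero function.

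\emph{Upper bounds.} Let $\bar q=\int_0^1q$. Both $\bar q$ and $\|q-\bar q-f\|$, for each $f$, are $1$-Lipschitz in $q$. Release $\bar q$ with Laplace noise, and select $f\in\mathcal F$ by the exponential mechanism \cite{MT07} with score $-\|q-\bar q-f\|$, spending $\eps/2$ on each. The sum of the two outputs is $\eps$-GP and has error $O(r+\ln|\mathcal F|/\eps)=O(k\ell/\eps)$.

Next, project $q$ onto the span of $\mathcal F\cup\{1\}$ and add $sZ$, where $Z$ is a standard Gaussian vector in that span. The result $y$ is $\frac1{2s^2}$-CGP. Output the mean of $y$ plus the member $\hat f\in\mathcal F$ nearest to $y$. Let $f_0\in\mathcal F$ be within $2r$ of $q-\bar q$. Then $\|\hat f-f_0\|^2\le2\langle y-f_0,\hat f-f_0\rangle$, so
\[
\|\hat f-f_0\|\le4r+2s\max_{f\in\mathcal F\setminus\{f_0\}}\frac{|\langle Z,f-f_0\rangle|}{\|f-f_0\|}.
\]
The expected error is therefore $O(r+s\sqrt{k\ln V})$. Taking $s=1/\sqrt{2\rho}$ proves part 2.

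For part 1, the first mechanism suffices if $\tau=\infty$. If $\tau<\infty$, Theorem~\ref{thm:upper} gives the bound $O(\tau\sqrt k)$. The middle term is smaller than $\tau\sqrt k$ only when $\eps\tau>\ell$. In that case take $s=2\sqrt{\tau/\eps}\ge r$, which is $(\eps,\delta,\Lambda)$-GP by Lemma~\ref{lm:convert}.
\end{proof}

\begin{example}
Run $\mathrm{PrivFuncSeg}$ from \cite{LSY26}, with the linear basis, on $q(t)=v|t-1/3|$. It selects a partition of $[0,1]$ into dyadic intervals whose lengths differ by a factor of at most $16$, projects $q$, and adds noise. Suppose there are $N$ intervals. The one containing $1/3$ has length at least $1/(16N)$, and the breakpoint divides it in the ratio $1:2$. So the projection has error $\Omega(vN^{-3/2})$. The noise is orthogonal to this residual and has expected norm at least $2N/\eps$. Whichever partition is selected, the expected error is $\Omega((\eps v)^{2/5}/\eps)$. For large $\eps v$, Theorem~\ref{thm:speed} achieves $O(\ln(\eps v)/\eps)$ under the same privacy notion when $v$ is public. Theorem~\ref{thm:upper} achieves $O(\tau)$ under approximate GP without knowing $v$.
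\end{example}

\section{Concluding Remarks}
An error bound that depends only on the dimension extends from linear spaces to all families of finite pseudo-dimension exactly when $\delta>0$ and $\Lambda<\infty$. The best such bound is $\Theta(\tau\sqrt m)$.

Two questions remain. First, our mechanism has large constants, including the one multiplying $\dist(q,F)$, and it optimizes over mixtures from an infinite family. Efficient versions for specific families would be needed in practice. Second, $\tau\sqrt m$ is the worst case over families, and linear spaces do better when $\eps\tau$ is large. We do not know a geometric quantity that gives the optimal error of each individual family under approximate GP, as packing numbers do under pure GP.

\begin{thebibliography}{BBDSW24}
\small
\bibitem[BBDSW24]{BBDSW24} A.~Block, M.~Bun, R.~Desai, A.~Shetty and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
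\bibitem[BDKU20]{BDKU20} S.~Biswas, Y.~Dong, G.~Kamath and J.~Ullman. CoinPress: Practical private mean and covariance estimation. In \emph{NeurIPS}, 2020.
\bibitem[BHLM19]{BHLM19} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[BNS13]{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{RANDOM}, 2013. arXiv:1407.2674.
\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[BSV24]{BSV24} M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.
\bibitem[BTT18]{BTT18} R.~Bassily, O.~Thakkar and A.~Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.
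\bibitem[CABP13]{CABP13} K.~Chatzikokolakis, M.~Andr\'es, N.~Bordenabe and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \emph{PETS}, 2013.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem[GDGK18]{GDGK18} Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877, 2018.
\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem[KKMN09]{KKMN09} A.~Korolova, K.~Kenthapadi, N.~Mishra and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.
\bibitem[KMV10]{KMV10} A.~Kalai, A.~Moitra and G.~Valiant. Efficiently learning mixtures of two Gaussians. In \emph{STOC}, 2010.
\bibitem[LLS01]{LLS01} Y.~Li, P.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{JCSS}, 62, 2001.
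\bibitem[LSY26]{LSY26} Y.~Liang, T.~Shu and K.~Yi. Function privatization in the local model. arXiv:2607.27164, 2026.
\bibitem[LY23]{LY23} Y.~Liang and K.~Yi. Concentrated geo-privacy. In \emph{CCS}, 2023.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[Pol84]{Pol84} D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7, 2016.
\bibitem[Tal94]{Tal94} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22, 1994.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm:tlap}]
Output $G(q)+\tau+Z$, where $Z$ has density proportional to $e^{-\eps|z|}$ on $[-\tau,\tau]$. For inputs at distance $d\le\Lambda$, the two output densities have ratio at most $e^{\eps d}$ on their common support. The rest of either support is an end interval of length at most $d\le\tau$. Its mass is at most $\frac{e^{\eps d}-1}{2(e^{\eps\tau}-1)}\le\delta$.
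\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:convert}]
Let $X=\ln(d\mathcal P/d\mathcal Q)$ and $u=2\tau/d\ge2$. Since $u(1+u)\le8\tau^2/d^2$, the hypothesis with $\alpha=1+u$ gives $\E_{\mathcal P}e^{uX}\le e^{1+\eps\tau}$. Using $(1-e^{-z})_+\le z_+\le e^{uz}/(eu)$ and then \eqref{eq:taufacts},
\[
\mathcal P(E)-e^{\eps d}\mathcal Q(E)\le\E_{\mathcal P}\bigl(1-e^{\eps d-X}\bigr)_+
\le\frac{e^{1+\eps\tau-u\eps d}}{eu}=\frac d{2\tau}e^{-\eps\tau}\le\frac\delta2 .
\]
The last claim holds because $\eps/(8\tau)\le(1+\eps\tau)/(8\tau^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:vc}]
We use the following form of the VC inequality \cite{Tal94,LLS01}. For $K$ independent samples from a distribution $\pi$ and a countable class of VC dimension at most $m+1$, with probability at least $1-e^{-z}$, the number of samples in every set $V$ of the class is within $C'\sqrt{K(m+1+z)}$ of $K\pi(V)$. Here $C'$ is absolute.

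Add a dummy location, outside all sets of $\mathcal V$, so that the total intensity is exactly $n$. The process then consists of $K\sim\mathrm{Poisson}(n)$ independent samples from $\pi=\eta/n$. Except with probability $2e^{-\theta^2n/12}$, we have $|K-n|\le\theta n/2$. Given such a $K$, take $z=4s$. Except with probability $e^{-4s}$, every $V\in\mathcal V$ satisfies
\[
\bigl||P\cap V|-\eta(V)\bigr|\le C'\sqrt{12ns}+\theta n/2 .
\]
If $C_1$ is large enough, the right side is at most $\theta n$, and the total failure probability is at most $2e^{-4s}\le e^{-3s}$.
\end{proof}

\end{document}
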